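# A Short Convergence Proof for Byzantine-Resilient Exact Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Byzantine-Resilient Exact Diffusion (`BRED`), introduced by Li, Cao and Song (2026), combines bias correction with robust aggregation on sparse networks. Its existing analysis diagonalizes a primal–dual recursion and uses twelve lemmas and two Lyapunov functions to treat `BRED` and its momentum variant `BRED-M`. We give one short proof for both, based on a quadratic identity and elementary convolution inequalities. It yields the published rates under weaker conditions on the scaling factor and the aggregator than the published proof uses. Our bound contains one lower-order heterogeneity term that the published statement omits. This term is absorbed for large iteration counts unless the noise, the robustness coefficient and the initial gap all vanish. In that case we show that the published bound for `BRED` is false.

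## 1. Introduction

In decentralized learning, $n$ honest workers minimize

$$
f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,
$$

by exchanging vectors with their neighbors in a graph. Differences among the $f_i$ slow this process on sparse graphs, and Byzantine neighbors can corrupt it. Exact Diffusion addresses the first difficulty and robust aggregation the second.

Li, Cao and Song (2026), cited below as LCS, combine the two by multiplying the correction term of Exact Diffusion by a factor $q\in(0,1)$. Their main theorem (Theorem 1) bounds the mean squared gradient $\varepsilon_K$ over $K$ iterations with step size $\Theta(\sqrt{n/K})$ by

$$
\mathcal O\left(\frac{\Delta_0+\sigma^2}{\sqrt{nK}}
+\frac{n}{q\underline\lambda}\left[\frac{\lambda^2\sigma^2}{pK}+\frac{\lambda^2\sigma^2}{p^3K^2}+\frac{L^2\lambda^2\zeta^2}{p^2K^2}+\frac{\kappa\sigma^2}{p^3K}+\frac{\kappa\zeta^2}{p^2K}\right]
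+\frac{\kappa(\sigma^2+\zeta^2)}{(1-q)^2}\right).\tag{1}
$$

Here $p=1-\lambda$ is the spectral gap of the mixing matrix and $\underline\lambda$ is its smallest nonzero eigenvalue. The other constants are defined in Sections 2 and 4.1.

**Key results.** We track the disagreement among the *transmitted* vectors, measured by the graph Laplacian. This one quantity controls both the aggregation error and the consensus error. It is also the norm of a sum of explicit convolutions, which we can bound directly. Our contributions are the following.

- **One proof for both algorithms.** Theorem 1 is a finite-time bound for every $q\in(0,1)$, with or without momentum. Its whole proof consists of Sections 3.2–3.3 and Appendix A, and it uses no lemma from earlier work.
- **The published rates.** Under the conditions used in the proof of LCS, we obtain (1) for all sufficiently large $K$, with explicit thresholds, whenever $\Delta_0+\sigma^2+\kappa>0$. The factor $1/(q\underline\lambda)$ and three of the five bracketed terms are unnecessary. The rate of `BRED-M` follows in the same way.
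- **A necessary correction.** The bound (1) is false when $\Delta_0=\sigma=\kappa=0$. It also needs restrictions on $q$ and $\kappa$, which LCS impose in their proof but not in their statement. Proposition 1 proves these three claims.

*Table 1.* Ingredients of the two analyses.

| | LCS, Appendices C–E | This work |
|---|---|---|
| Linear dynamics | Dual variables, complex diagonalization, Jordan blocks, condition numbers | One real quadratic identity |
| Final step | Two weighted Lyapunov functions | One substitution |
| Momentum | A second proof | The same proof |
| Lemmas | 12 | 4 |

### 1.1. Related Work

**Byzantine-resilient decentralized learning.** He et al. (2022) and Wu et al. (2023) analyze robust decentralized SGD on sparse graphs. Our robustness criterion is the weighted form, used by LCS, of that of Allouah et al. (2023). Measuring aggregation error by disagreement along edges follows Gaucher et al. (2025). The use of momentum against Byzantine noise is due to Karimireddy et al. (2021). Two-worker examples like ours appear in the lower bounds of Ruan et al. (2026). We know of no proof of the `BRED` rates other than that of LCS.

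**Decentralized optimization with bias-correction.** For Exact Diffusion (Yuan et al., 2019), Tang et al. (2018) already reduce the disagreement to scalar second-order recurrences. Alghunaim and Yuan (2022) obtain a sharper rate by splitting the gradients at the average iterate and applying a similarity transformation. LCS adapt both steps, whereas we keep only the splitting. Hu et al. (2025) add momentum, isolate the noise by linearity, and remove $\underline\lambda$ in the attack-free case.

Closest in method is the analysis of gradient tracking by Alghunaim et al. (2026), which writes the disagreement as a convolution with separate gains for perturbations and noise. Closing a loop of trajectory-norm inequalities is the small-gain method of Nedić et al. (2017). The energy in Lemma 1 has the potential-plus-kinetic form that is classical for momentum methods.

**Notations.** We write $n$ for the number of honest workers ($n_h$ in LCS). For a stacked vector $y=(y_1,\dots,y_n)$, let $\bar y=\frac1n\sum_i y_i$, $\Pi y=(y_i-\bar y)_i$ and $|y|^2=\frac1n\sum_i|y_i|^2$. For a random sequence $y=(y^0,\dots,y^{K-1})$ of vectors or stacked vectors, let

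$$
\|y\|^2:=\frac1K\sum_{k=0}^{K-1}\mathbb E|y^k|^2,
$$

with inner product $\langle\cdot,\cdot\rangle$. The symbol $\lesssim$ hides absolute constants. The symbol $\mathcal O$ may also hide $L$ and the constants in the choices of step size and momentum.

## 2. Preliminaries

**Problem statement.** Honest worker $i$ holds a model $x_i^k$ at iteration $k$. We bound

$$
\varepsilon_K:=\frac1K\sum_{k=0}^{K-1}\mathbb E|\nabla f(\bar x^k)|^2 .
$$

Returning $\bar x^k$ at a uniformly random $k$ is then $(\delta,\varepsilon_K)$-Byzantine-resilient in the sense of LCS, where $\delta$ is the Byzantine fraction.

**Assumption 1** (communication matrix). *The matrix $W=[w_{ij}]\in[0,1]^{n\times n}$ is symmetric and doubly stochastic, and it respects the graph of honest workers. Its eigenvalues on $\mathbf 1^\perp$ lie in $[0,\lambda]$, with $\lambda<1$.*

We put $p=1-\lambda$ and $P=I-W$. Negative powers of $P$ are taken to be zero on $\operatorname{span}\{\mathbf 1\}$.

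**Definition 1** ($(\delta,\kappa)$-robustness). *An aggregator $\mathcal A$ is $(\delta,\kappa)$-robust if, for all honest messages $z=(z_1,\dots,z_n)$ and all Byzantine messages, its output $\mathcal A_i$ at each honest worker $i$ satisfies*

$$
|\mathcal A_i-(Wz)_i|^2\le\kappa\sum_j w_{ij}\,|z_j-(Wz)_i|^2 .
$$

## 3. Methodology

### 3.1. The BRED Algorithm

Fix $\eta>0$, $q\in(0,1)$ and $\beta\in[0,1)$. The workers start from a common deterministic point $x_i^{-1}=x_i^0=x^0$, with $m_i^{-1}=0$. Each draws a stochastic gradient $g_i^k$ at $x_i^k$ and computes

$$
\begin{aligned}
m_i^k&=\beta m_i^{k-1}+(1-\beta)g_i^k,\\
z_i^k&=x_i^k+q(x_i^k-x_i^{k-1})-\eta(m_i^k-qm_i^{k-1}),\\
x_i^{k+1}&=\mathcal A_i=:(Wz^k)_i+\eta\xi_i^k .
\end{aligned}\tag{2}
$$

The last line defines the aggregation error $\xi$. The case $\beta=0$ is `BRED`, and $\beta>0$ is `BRED-M`.

### 3.2. Convolution Formulation

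Let $S$ be the delay, so that $(Sy)^0=0$ and $(Sy)^k=y^{k-1}$. A *filter* is a formal power series $F=\sum_{j\ge0}c_j(W)S^j$. Filters commute. For $\ell=1,2$, let $\|F\|_\ell$ be the largest $\ell$-norm of $(c_j(\mu))_{j\ge0}$ over the eigenvalues $\mu$ of $W$. Then

$$
\begin{aligned}
\|Fy\|&\le\|F\|_1\|y\| &&\text{for every } y,\\
\|Fy\|&\le\|F\|_2\|y\| &&\text{if } y \text{ is a martingale difference sequence or vanishes for } k\ge1 .
\end{aligned}\tag{3}
$$

To see this, work in each eigenspace of $W$ and note that $\|S^jy\|\le\|y\|$. The first bound is the triangle inequality. In the second, the shifts $S^jy$ are orthogonal.

Place the origin at $x^0$ and define

$$
M=\frac{1-\beta}{1-\beta S},\qquad N=S(1+q-qS),\qquad D=1-WN=P+W(1-S)(1-qS).
$$

Then (2) reads $m=Mg$, $z=(1+q-qS)x-\eta(1-qS)m$ and $x=S(Wz+\eta\xi)$. Eliminating $x$ gives $Dz=-\eta(1-qS)Mg+\eta N\xi$. Hence

$$
\eta^{-1}P^{1/2}z=-AMg+NB\xi,\qquad\text{where}\quad B:=P^{1/2}D^{-1},\quad A:=(1-qS)B.\tag{4}
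$$

Next let $v^k=(\bar x^k-\bar x^{k+1})/\eta$. Averaging (2) gives $(1-qS)(v-\bar m)=-\bar\xi$, so

$$
v=M\bar g-(1-qS)^{-1}\bar\xi .\tag{5}
$$

Finally, we separate the response of $A$ to a constant input from its response to increments. From $DB=P^{1/2}$ we get $B=P^{-1/2}-P^{-1}W(1-S)A$. Substituting this into the first term of $A=(1-q)B+q(1-S)B$ gives

$$
A=(1-q)P^{-1/2}+(1-S)T,\qquad\text{where}\quad T:=qB-(1-q)P^{-1}WA.\tag{6}
$$

### 3.3. Bounds on the Filters

Summing coefficients gives

$$
\|N\|_1\le3,\qquad \|M\|_1=1,\qquad \|M\|_2\le\sqrt{1-\beta},\qquad \|(1-S)M\|_1=2(1-\beta).
$$

For the other filters, put $\theta:=1+(1-q)/\sqrt p$.

**Lemma 1.** *Under Assumption 1,*

$$
\|A\|_1\le\frac3{\sqrt p},\qquad\|A\|_2\le\sqrt2,\qquad\|B\|_1\le\frac2p,\qquad\|T\|_1\le\frac{2\theta}p,\qquad\|T\|_2\le\frac{\theta}{\sqrt p}.
$$

*Proof.* All three filters vanish at the eigenvalue $1$. Fix an eigenvalue $\mu\in[0,\lambda]$ and put $s=1-\mu\ge p$. For all real $y$ and $e$,

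$$
s(\mu y+\mu e)^2+\mu(\mu e-sy)^2=\mu\,(sy^2+\mu e^2).
$$

Take $y=y_k$ and $e=q(y_k-y_{k-1})$. Since $q\le1$, the energy $\Phi_k=sy_k^2+\mu(y_k-y_{k-1})^2$ satisfies $\Phi_{k+1}\le\mu\Phi_k$ whenever

$$
y_{k+1}=\mu\big(y_k+q(y_k-y_{k-1})\big).
$$

The coefficients $b_k$ of $1/D$ obey this recurrence with $b_{-1}=0$ and $b_0=1$, so their initial energy is $\Phi_0=1$. The coefficients $a_k$ of $(1-qS)/D$ obey it for $k\ge1$, with $a_0=1$ and $a_1=1-(1+q)s$, so their initial energy is $\Phi_1=s-(1-q^2)s^2\le s$. Therefore, with $0^0=1$,

$$
\sqrt s\,|b_k|\le\mu^{k/2},\qquad |a_{k+1}|\le\mu^{k/2}\qquad(k\ge0).\tag{7}
$$

The coefficients of $A$, $B$ and $T$ are $\sqrt s\,a_k$, $\sqrt s\,b_k$ and $q\sqrt s\,b_k-(1-q)\mu a_k/\sqrt s$. The last has modulus at most $\theta\mu^{k/2}$. All five bounds now follow from $\sum_k\mu^{k/2}\le2/s$ and $\sum_k\mu^k=1/s$. $\square$

## 4. Theoretical Analysis

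### 4.1. Assumptions

**Assumption 2** ($L$-smoothness). *Each $\nabla f_i$ is $L$-Lipschitz, with $L>0$, and $\Delta_0:=f(x^0)-\inf f$ is finite.*

**Assumption 3** (Bounded Variance). *Conditionally on the history before their sampling, $g_1^k,\dots,g_n^k$ are independent, with means $\nabla f_i(x_i^k)$ and variances at most $\sigma^2$.*

**Assumption 4** (Bounded Gradient Dissimilarity). *For all $x$, $\frac1n\sum_i|\nabla f_i(x)-\nabla f(x)|^2\le\zeta^2$.*

The Byzantine messages may depend on all current and past gradients. LCS also assume a neighborhood version of Assumption 4, which we do not need.

### 4.2. Convergence Results

Define the effective noise level by $\sigma_\beta=\sigma$ if $1-\beta\ge p$, and $\sigma_\beta=\theta\sqrt{1-\beta}\,\sigma$ otherwise.

**Theorem 1** (Convergence of BRED and BRED-M). *There is an absolute constant $c>0$ with the following property. Suppose Assumptions 1–4 hold, $\mathcal A$ is $(\delta,\kappa)$-robust, and*

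$$
\kappa\le\frac{p^2}{90},\qquad \theta\eta L\Big(1+\frac{\sqrt\kappa}{1-q}\Big)\le cp,\qquad 1-\beta\ge2\eta L,\qquad K\ge\frac1p.\tag{8}
$$

*Then*

$$
\varepsilon_K\lesssim\frac{\Delta_0}{\eta K}+\frac{\big(\eta L+\beta(1-\beta)\big)\sigma^2}{n}
+\left(\frac{\eta^2L^2\lambda^2}{p}+\frac{\kappa}{(1-q)^2}\right)\left(\sigma_\beta^2+\frac{(1-q)^2+1/K}{p}\,\zeta^2\right).\tag{9}
$$

The proof is in Appendix A. To recover the rates of LCS, we specialize to

$$
(1-q)^2\le4p,\qquad\kappa\le p^2/90.\tag{10}
$$

**Remark 1** (The setting of LCS is covered). Their proof uses a common initial point in (107), independent noise in (147), and sufficiently large $K$ in (112). The proof of their Lemma 2 requires nonnegative eigenvalues and, for $\lambda>0$, $q>(1-\sqrt p)^2/\lambda$. The latter says $q>(1-\sqrt p)/(1+\sqrt p)$, so $1-q\le2\sqrt p$. It also shows that $\gamma:=\sqrt{q\lambda}$ satisfies $(1-\gamma)^2\le p$.

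Their restrictions on $\kappa$, in (142) and after (97), involve a condition number $v_1v_2\ge1$. They therefore imply

$$
140\kappa\le(1-\gamma)^2\le p,\qquad 960\lambda^2\kappa\le(1-\gamma)^2p\le p^2 .
$$

The first gives $\kappa\le p^2/90$ when $\lambda\le1/3$, and the second gives it when $\lambda\ge1/3$. Thus their conditions imply (10).

**Corollary 1** (Rate of BRED). *Suppose Assumptions 1–4 and (10) hold and $\mathcal A$ is $(\delta,\kappa)$-robust. Let $\beta=0$, $\eta=\Theta(\sqrt{n/K})$ and $K\ge K_0$, for a suitable $K_0=\mathcal O\big(np^{-2}(1+\kappa/(1-q)^2)\big)$. Then*

$$
\varepsilon_K=\mathcal O\left(\frac{\Delta_0+\sigma^2}{\sqrt{nK}}+\frac{n\lambda^2\sigma^2}{pK}+\frac{n\lambda^2\zeta^2}{p^2K^2}+\frac{\kappa(\sigma^2+\zeta^2)}{(1-q)^2}+E_K\right),\qquad
E_K:=\frac{n\lambda^2(1-q)^2\zeta^2}{p^2K}.
$$

*The term $E_K$ can be deleted, and hence (1) holds, as soon as*

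$$
\kappa K\ge n\qquad\text{or}\qquad(\Delta_0+\sigma^2)^2K\ge n^3\zeta^4/p^2.\tag{11}
$$

*Proof.* By (10), $\theta\le3$, so (8) holds for $K\ge K_0$. Expand (9), using $((1-q)^2+1/K)/p\le5$ in the term multiplied by $\kappa$. The first condition in (11) gives $E_K\le16\kappa\zeta^2/(1-q)^2$. The second gives $E_K\le4n\zeta^2/(pK)\le4(\Delta_0+\sigma^2)/\sqrt{nK}$. Each remaining term is bounded by a term of (1), because $q\underline\lambda\le1$. $\square$

**Corollary 2** (Rate of BRED-M). *In Corollary 1, take instead $2\eta L\le1-\beta=\mathcal O(\eta L)$. Then*

$$
\varepsilon_K=\mathcal O\left(\frac{\Delta_0+\sigma^2+\kappa n\sigma^2/(1-q)^2}{\sqrt{nK}}+\frac{n^{3/2}\lambda^2\sigma^2}{pK^{3/2}}+\frac{n\lambda^2\zeta^2}{p^2K^2}+\frac{\kappa\zeta^2}{(1-q)^2}+E_K\right),
$$

*and $E_K$ can be deleted under (11).*

*Proof.* For $K\ge K_0$ we have $1-\beta<p$, so $\sigma_\beta^2=\mathcal O(\eta L\sigma^2)$. Expand (9) as before. $\square$

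**Remark 2.** Under (11), Corollary 2 gives Theorem 2 of LCS, whose proof takes $1-\beta=18\eta L$. Their statement suppresses the factor $(1-q)^{-2}$ on $\kappa n\sigma^2$, which is present in the constant $a_5$ of their (193).

**Remark 3** (Transient time). Treat $L,\Delta_0,\sigma,\zeta$ as positive constants. Corollary 1 gives transient time $\mathcal O(n^3/p^2+K_0)$ for `BRED`. This is $\mathcal O(n^3/p^2)$ if $\kappa/(1-q)^2$ is bounded, in particular if $q$ is a constant as in LCS. Because of $E_K$, we do not claim the shorter transient time that LCS state for `BRED-M`.

### 4.3. The Necessity of the Corrections

The term $E_K$ is lost in LCS between their (143) and their Lemma 4. There $\frac1n\sum_i|\nabla f_i(\bar x^k)|^2$ is replaced by the smaller quantity $|\nabla f(\bar x^k)|^2$. The next result, proved in Appendix B, shows that no other argument can remove it.

**Proposition 1.** *Fix $\lambda,q\in(0,1)$, and let $n=2$, $\beta=0$ and $\eta=K^{-1/2}$. In each case below there are losses satisfying Assumptions 1–4 with $L=\zeta=2$ and $\Delta_0=\sigma=0$, and an aggregator satisfying Definition 1, with the stated behavior.*

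*(a) If $\kappa=0$, then $\varepsilon_K\ge\lambda^2(1-q)^2/(3p^2K)$ for large $K$.*

*(b) If $\kappa>0$, then $\varepsilon_K\ge\kappa/(3p)$ for large $K$.*

*(c) If $\kappa=16p$, then $\varepsilon_K\to\infty$.*

**Remark 4.** In case (a), the bound (1) would give $\mathcal O(K^{-2})$. So it fails even for $\lambda=q=1/2$, where all conditions of Remark 1 hold. Case (b) shows that the asymptotic error in (1) can hold with a topology-independent constant only if $(1-q)^2=\mathcal O(p)$. It also shows that the term $\kappa\zeta^2/p$ in (9) is sharp. Case (c) shows that an upper bound on $\kappa$ is necessary. We do not claim that $p^2/90$ is the best one.

## 5. Conclusion

The convergence of `BRED` and `BRED-M` follows from two inequalities that link the Laplacian norm of the messages to the motion of the average model. The argument recovers the published rates, covers every scaling factor, and identifies the heterogeneity bias that scaling reintroduces. It leaves open the largest admissible $\kappa$, which lies between the orders $p^2$ and $p$.

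## A. Convergence Analysis: Proof of Theorem 1

We assume the hypotheses of Theorem 1 with $c\le1/100$, so that $\eta L\le\theta\eta L\le p/100$. The constants hidden in $\lesssim$ do not depend on $c$. All second moments are finite, by induction on $k$ using Definition 1 and Assumptions 2–3.

### A.1. Proof Outline

Split each gradient as $g_i^k=u^k+h_i^k+r_i^k+\omega_i^k$, where

$$
u^k=\nabla f(\bar x^k),\qquad h_i^k=\nabla f_i(\bar x^k)-u^k,\qquad r_i^k=\nabla f_i(x_i^k)-\nabla f_i(\bar x^k).
$$

Then $\varepsilon_K=\|u\|^2$, $\bar h=0$ and $|h^k|\le\zeta$. The noise $\omega$ is a martingale difference sequence with $\|\omega\|\le\sigma$ and $\|\bar\omega\|\le\sigma/\sqrt n$.

Let $\tilde v=v-(1-\beta)\bar\omega$. The two unknowns of the proof are

$$
Z:=\eta^{-1}\|P^{1/2}z\|,\qquad V:=\|\tilde v\|.
$$

Note that $\|v\|\le V+(1-\beta)\sigma/\sqrt n$. We abbreviate the terms of (9) by

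$$
R^2:=\frac{\Delta_0}{\eta K}+\frac{(\eta L+\beta(1-\beta))\sigma^2}{n},\qquad
\rho:=\frac{\eta L\lambda}{\sqrt p}+\frac{\sqrt\kappa}{1-q},\qquad
\zeta_K:=\frac{1-q+K^{-1/2}}{\sqrt p}\,\zeta .
$$

**Lemma 2** (Aggregation error). $\ \|\xi\|\le\sqrt{2\kappa}\,Z$ *and* $\|r\|\le\eta L\big(\lambda/\sqrt p+\sqrt{2\kappa}\big)Z$.

**Lemma 3** (Consensus error). $\ Z\lesssim\sigma_\beta+\zeta_K+\theta\eta LV/p$.

**Lemma 4** (Descent). $\ \|u\|+V\lesssim R+\rho Z$.

### A.2. Proof of Theorem 1

Substituting Lemma 3 into Lemma 4 gives

$$
\|u\|+V\lesssim R+\rho(\sigma_\beta+\zeta_K)+\frac{\rho\,\theta\eta L}{p}\,V .
$$

Since $\rho\le1+\sqrt\kappa/(1-q)$, condition (8) bounds the last coefficient by $c$. For a small enough absolute $c$, the last term is absorbed on the left. Hence $\|u\|\lesssim R+\rho(\sigma_\beta+\zeta_K)$, and squaring gives (9). $\square$

### A.3. Proof of the Supporting Lemmas

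We use one consequence of (3) twice. The sequences $u$ and $h$ are the mean and the centered part of $(\nabla f_i(\bar x^k))_i$. Their increments at time $k\ge1$ therefore have norm at most $L|\bar x^k-\bar x^{k-1}|=\eta L|v^{k-1}|$. Separating time $0$ from the later times gives, for any filter $F$,

$$
\|F(1-S)y\|\le\|F\|_2\frac{|y^0|}{\sqrt K}+\|F\|_1\,\eta L\|v\|,\qquad y\in\{u,h\}.\tag{12}
$$

*Proof of Lemma 2.* Average Definition 1 over $i$. Since $W$ is doubly stochastic and $I-W^2\preceq2P$,

$$
\eta^2|\xi^k|^2\le\kappa\big(|z^k|^2-|Wz^k|^2\big)\le2\kappa\,|P^{1/2}z^k|^2 .
$$

This is the first bound. By smoothness and $x=S(Wz+\eta\xi)$,

$$
\|r\|\le L\|\Pi x\|\le L\|\Pi Wz\|+\eta L\|\xi\|.
$$

The second bound follows because $\|\Pi Wz\|\le\lambda\|\Pi z\|\le\lambda\eta Z/\sqrt p$. $\square$

*Proof of Lemma 3.* The filter $A$ annihilates the common component $u$ of the gradients. Since $\|M\|_1=1$ and $\|N\|_1\le3$, identity (4) gives

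$$
Z\le\|Ar\|+3\|B\xi\|+\|AM\omega\|+\|Ah\| .
$$

By Lemmas 1 and 2, with $\lambda/\sqrt p+\sqrt{2\kappa}\le2/\sqrt p$ and $\kappa\le p^2/90$,

$$
\|Ar\|+3\|B\xi\|\le\Big(\frac{6\eta L}p+\frac{6\sqrt{2\kappa}}p\Big)Z\le(0.06+0.9)Z .
$$

Therefore $Z\le25(\|AM\omega\|+\|Ah\|)$.

For the noise, (3) gives $\|AM\omega\|\le\|M\|_1\|A\|_2\,\sigma\le\sqrt2\,\sigma$. If $1-\beta<p$, we use (6) instead:

$$
\|AM\omega\|\le\frac{1-q}{\sqrt p}\|M\|_2\,\sigma+\|(1-S)M\|_1\|T\|_2\,\sigma\le3\theta\sqrt{1-\beta}\,\sigma .
$$

In both cases $\|AM\omega\|\le3\sigma_\beta$.

For the heterogeneity, (6) and (12) give

$$
\|Ah\|\le\frac{(1-q)\zeta}{\sqrt p}+\frac{\theta\zeta}{\sqrt{pK}}+\frac{2\theta\eta L}{p}\|v\| .
$$

Since $pK\ge1$, we have $\theta/\sqrt K\le K^{-1/2}+1-q$, so the first two terms total at most $2\zeta_K$. Since $\|v\|\le V+\sigma_\beta$, the third is at most $2\theta\eta LV/p+\sigma_\beta$. $\square$

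*Proof of Lemma 4.* Smoothness gives $f(\bar x^{k+1})\le f(\bar x^k)-\eta\,u^k\!\cdot v^k+\frac12\eta^2L|v^k|^2$. Summing and taking expectations,

$$
2\langle u,v\rangle\le\frac{2\Delta_0}{\eta K}+\eta L\|v\|^2 .
$$

As $u^k$ is determined before $g^k$ is sampled, $\langle u,\bar\omega\rangle=0$. The left side thus equals $2\langle u,\tilde v\rangle=\|u\|^2+V^2-\|\tilde v-u\|^2$. Using $\|v\|^2\le2V^2+2\sigma^2/n$, we obtain

$$
\|u\|^2+0.98\,V^2\le2R^2+\|\tilde v-u\|^2.\tag{13}
$$

By (5) and the definition of $M$,

$$
\tilde v-u=-\frac{\beta}{1-\beta S}(1-S)u+\beta SM\bar\omega+\Big(M\bar r-\frac1{1-qS}\bar\xi\Big).
$$

We bound the three terms in order.

- Smoothness gives $|u^0|^2\le2L\Delta_0$. By (12) and $1-\beta\ge2\eta L$, the first term has norm at most
$$
\sqrt{\frac{2L\Delta_0}{(1-\beta)K}}+\frac{\eta L}{1-\beta}\|v\|\le\sqrt{\frac{\Delta_0}{\eta K}}+\frac V2+\frac{\eta L\sigma}{\sqrt n}\le\frac V2+2R .
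$$
- By (3), the second has norm at most $\beta\sqrt{1-\beta}\,\sigma/\sqrt n\le R$.
- By (3) and Lemma 2, the third has norm at most $\|r\|+\|\xi\|/(1-q)\le2\rho Z$.

Hence $\|\tilde v-u\|^2\le V^2/2+2(3R+2\rho Z)^2$, and (13) proves the lemma. $\square$

## B. Proof of Proposition 1

This appendix is not used in the convergence proof. Label the two workers $\pm$, and take $d=1$, $x^0=0$, exact gradients, and

$$
W=\frac12\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix},\qquad f_\pm'(x)=x\pm\psi(x).
$$

In (a), let $\psi(x)=1+\max\{-1,\min\{x,1\}\}$. In (b) and (c), let $\psi=1$. Then $f'(x)=x$ and $\Delta_0=0$. The assumptions hold with $L=\zeta=2$, as does the neighborhood dissimilarity bound of LCS.

Write $z_\perp=(z_+-z_-)/2$, and likewise for other pairs, and put $y=x_\perp$. The weighted sum in Definition 1 equals $(1-\lambda^2)z_\perp^2$. By (5),

$$
\bar x^{k+1}=\bar x^k-\eta\bar g^k+\eta\sum_{j\le k}q^j\bar\xi^{k-j}.\tag{14}
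$$

Below, $K\to\infty$, and $O(\cdot)$ may depend on $\lambda$, $q$ and $\kappa$.

**Cases (a) and (b).** Use $\mathcal A_i=(Wz)_i+\sqrt{\kappa(1-\lambda^2)}\,|z_\perp|$. Then $\xi_\perp=0$, so (2) and (4) give

$$
y^{k+1}=\lambda z_\perp^k,\qquad z_\perp^k=-\eta\sum_{j\le k}a_j\,g_\perp^{k-j},
$$

where the $a_j$ are those of Lemma 1 at $\mu=\lambda$. By (7), they decay geometrically and $\sum_j|a_j|\le3/p$. Setting $S=1$ in $(1-qS)/D$ gives $\sum_ja_j=(1-q)/p$.

In (a), as long as $|x_\pm^k|\le1$, we have $g_\perp^k=1+\bar x^k+y^k$ and $\bar x^{k+1}=(1-\eta)\bar x^k-\eta y^k$. In (b), we have $g_\perp=1+y$ and $\bar g=\bar x$. For $\eta\le p/12$, induction gives $|y^k|\le6\eta/p$ and $|g_\perp^k|\le2$ in both cases, together with $|\bar x^k|\le6\eta/p$ in (a). Thus $g_\perp^k=1+O(\eta)$ and $z_\perp^k=O(\eta)$ for all $k$, and

$$
z_\perp^k=-\frac{\eta(1-q)}p+O(\eta^2)\qquad(k\ge K/4).
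$$

For $k\ge K/3$, recursion (14) therefore becomes

$$
\bar x^{k+1}=(1-\eta)\bar x^k+\eta x_*\big(1+O(\eta)\big),\qquad
x_*=\begin{cases}\eta\lambda(1-q)/p&\text{in (a)},\\ \sqrt{\kappa(1-\lambda^2)}/p&\text{in (b)}.\end{cases}
$$

Also $\bar x^k=O(1)$ throughout, and $(1-\eta)^{K/7}$ is smaller than every power of $\eta$. Hence $\bar x^k=x_*(1+O(\eta))$ for $k\ge K/2$, and $\varepsilon_K\ge x_*^2/3$ for large $K$. Since $\eta^2=1/K$ and $1-\lambda^2\ge p$, both claims follow.

**Case (c).** Use $\mathcal A_i=(Wz)_i+4\min\{z_i-(Wz)_i,0\}$. Since $z_\pm-(Wz)_\pm=\pm pz_\perp$, Definition 1 holds with $\kappa=16p$. Whenever $z_\perp^k\le0$,

$$
y^{k+1}=(1+p)z_\perp^k,\qquad\eta\bar\xi^k=2pz_\perp^k .
$$

Initially $z_\perp^0=-\eta$. If $k\ge1$ and $y^k\le y^{k-1}\le0$, then (2) gives

$$
z_\perp^k=\big(1-\eta(1-q)\big)y^k+q(1-\eta)(y^k-y^{k-1})-\eta(1-q)\le(1-\eta)y^k .
$$

For $\eta\le p/4$, induction yields $y^{k+1}\le(1+p/2)y^k$, and so $z_\perp^k\le-\eta(1+p/2)^k$. By (14) and a second induction, $\bar x^{k+1}\le2pz_\perp^k$. Thus $|\bar x^{K-1}|$ grows exponentially in $K$, and $\varepsilon_K\to\infty$. $\square$
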